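# THE PRICE OF ANYTIME AND SAMPLE-PATH SAFETY IN ONLINE BIDDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Return-on-investment (ROI) guarantees in online bidding hold either at the end of a campaign or at all times, and either in expectation or on the realized path. This paper determines the worst-case cost of moving between these notions. We assume i.i.d. rounds, bounded rewards and costs, a null bid, and a hard budget proportional to the horizon. The model class is arbitrary, and Slater's condition is not required.

Suppose that expected regret and expected terminal violation $O(T^a)$ are achievable, where $1/2\le a<1$. We give black-box reductions whose regret and violation are:

1. $O(T^a\log^{1-a}T)$ in expectation at all times;
2. $\tilde O(T^{1/(2-a)})$ along the whole realized path, if returns are observed;
3. $O(T^{(2-a)/(3-2a)})$ for the expected peak of the realized path, if returns are not observed.

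For every $a$ we construct classes on which no algorithm does better, up to constants in cases 1 and 3 and up to logarithms in case 2. With observed returns, we also determine all possible combinations of minimax exponents, floored at $1/2$. In one class the expected violation can be held to $O(\sqrt{T\log T})$ at all times with the same regret, yet every algorithm with $\tilde O(\sqrt T)$ regret has an expected peak deficit of $\tilde\Omega(T)$ on some instance.

## 1 INTRODUCTION

An advertiser who uses an autobidder sets a budget and an ROI target. The budget can be enforced by stopping. The ROI target cannot, because a deficit is repaired only by further bidding. Learning algorithms therefore come with a bound on the ROI deficit, and the meaning of that bound matters. It may concern the last day or every day. It may concern the campaign that was run, or an average over campaigns that might have been run.

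The literature uses all of these options. Guo et al. (2025) bound the expected terminal violation without Slater's condition. Slivkins et al. (2023) and Castiglioni et al. (2024) prove high-probability $\tilde O(\sqrt T)$ bounds under strict feasibility. Our starting point is Guo et al. (2026), who seek a modular framework covering many bidding environments. They emphasize that their expected violation bound holds at every time, whereas earlier bounds were terminal. Each of these guarantees comes from the analysis of a particular algorithm, which leaves open a more basic question:

*If a bidding problem can be solved safely on average at the end of the campaign, what does it cost to solve it safely at all times, or on the path that actually occurs?*

We answer this question for the worst case over model classes, in the i.i.d. model of Section 2 and for base rates $T^a$ with $1/2\le a<1$.

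- **Anytime safety in expectation is almost free.** The reduction STAGGER turns a terminal guarantee into an anytime one and loses a factor $\log^{1-a}T$. This factor is necessary. The reduction chooses its schedule without looking at the feedback.
- **Sample-path safety has a polynomial price.** Independent restarts achieve $T^{(2-a)/(3-2a)}$, and we prove this optimal when returns are hidden. When returns are observed, the reduction BALANCE achieves $\tilde O(T^{1/(2-a)})$, which is also optimal. It needs neither Slater's condition nor the optimal value.
- **There are no other relations between exponents.** With observed returns, every combination of minimax exponents in $[1/2,1]$ that is compatible with these reductions and the trivial inequalities occurs.

For $a=1/2$ the three rates are $\sqrt{T\log T}$, $T^{2/3}$ and $T^{3/4}$. Equivalently, the horizon needed for average error $\varepsilon$ grows by a factor of about $\log(1/\varepsilon)$, $1/\varepsilon$ and $1/\varepsilon^2$, whatever the value of $a$. The lower bounds hold against all algorithms, even when a strictly safe bid is known. They use specially constructed classes, and a particular class may admit a cheaper upgrade.

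## 2 MODEL AND PRELIMINARIES

**Online Bidding under Constraints.** In round $t$ the bidder sees an i.i.d. context $v_t$ and submits a bid $b_t$. A reward $r_t\in[0,1]$, a cost $c_t\in[0,1]$ and a signal $o_t$ are drawn from a law depending only on $(v_t,b_t)$. The bidder sees $c_t$ and $o_t$. We say that *returns are observed* if it also sees $r_t$, as in Guo et al. (2026). A null bid has zero reward and zero cost. An *instance* specifies these laws, and a *class* is any set of instances.

Fix a spend rate $\rho\in(0,1]$ and an ROI target $\gamma>0$. A policy $\pi$ maps contexts to distributions over bids. Write $y(\pi)=(r(\pi),c(\pi))$ for its mean reward and cost, and set
$$\nu^*=\sup\{r(\pi):\ c(\pi)\le\rho,\ r(\pi)\ge\gamma c(\pi)\}.$$
The realized regret and ROI deficit are
$$\mathrm{Reg}_t=t\nu^*-\sum_{s\le t}r_s,\qquad V_t=\sum_{s\le t}(\gamma c_s-r_s).$$
An algorithm with horizon $T$ is *admissible* if $\sum_{t\le T}c_t\le\rho T$ almost surely. Asymptotic notation hides constants depending on $a,\rho,\gamma$ and the exponents of a construction. A tilde also hides powers of $\log T$.

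**Four Notions of Safety.** Define
$$\mathcal V_1=\mathbb E[V_T],\qquad \mathcal V_2=\max_{t\le T}\mathbb E[V_t],\qquad \mathcal V_3=\mathbb E[V_T^+],\qquad \mathcal V_4=\mathbb E\Big[\max_{t\le T}V_t^+\Big].$$
The anytime metric of Guo et al. (2026) is $\mathcal V_2$. Under $\mathcal V_3$ and $\mathcal V_4$, a surplus on one sample path cannot offset a deficit on another. For a given class, let
$$M_i(T)=\inf_{\text{admissible algorithms}}\ \sup_{\text{instances}}\ \max\{\mathbb E[\mathrm{Reg}_T],\mathcal V_i\}.$$
Then $M_1\le M_2\le M_4$ and $M_1\le M_3\le M_4$. The *exponents* of the class are $a_i=\inf\{a\ge 1/2: M_i(T)=O(T^a)\}$.

**Assumption and Black-Box Access.** The reductions start from the weakest notion.

**Assumption 1** *There are known $a\in[1/2,1)$ and $C\ge1$ such that, for every $L\le T$, an admissible horizon-$L$ algorithm $\mathcal A_L$ satisfies $\mathbb E[\mathrm{Reg}_L]\le CL^a$ and $\mathbb E[V_L]\le CL^a$ on every instance of the class.*

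The constant $C$ may depend on $T$, so it can absorb logarithms. A *run* is an execution of a fresh copy of $\mathcal A_L$. Its state before step $s$ defines a policy $\pi_s$, and its *average policy* is $\bar\pi=\frac1L\sum_s\pi_s$. To *replay* $\pi_s$, we query a copy of that state on the current context.

Both reductions switch permanently to the null bid once less than one unit of budget remains. We analyze them without this rule and then apply the following lemma.

**Lemma 1** *Let $W=\max_{T/2\le t\le T}(\sum_{s\le t}c_s-\rho t)^+$ for the unstopped process. The stopped process is admissible and differs from it in at most $2(W+1)/\rho+1$ rounds.*

## 3 SAFE BIDDING REDUCTIONS

**Algorithm 1: STAGGER**

Let $\bar\pi_{-1}$ be the null policy. Execute stages $k=0,1,\dots$ for as long as the stage would end by round $T/2$. Afterwards play the last $\bar\pi_k$. Stage $k$ is as follows.

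1. Set $L=2^k$, $S=2(k+1)L$, $H=6k+10$ and $\kappa=1+\frac1{2L}$. Independently draw a start time $D\in\{1,\dots,S\}$ with mass function $f(d)\propto\kappa^d$. Let $F$ be its distribution function.
2. **Learning phase**, local rounds $t=1,\dots,S+L$. Execute one run of $\mathcal A_L$ in rounds $D,\dots,D+L-1$, producing $\pi_1,\dots,\pi_L$. Round $t$ uses the policy $\sum_s w_t(s)\pi_s+(1-\sum_sw_t(s))\bar\pi_{k-1}$, where
$$w_t(s)=\begin{cases}\mathbb I\{s=t-D+1\},& D\le t<D+L,\\[3pt] \dfrac{F(t)/L-f(t-s+1)}{F(t-L)},& t\ge\max\{D+L,\,2L\},\\[6pt] 0,&\text{otherwise.}\end{cases}\tag{1}$$
3. **Equalizing phase**, $HL$ rounds. Let $n_s=\sum_{t\le S+L}w_t(s)$. Play the same kind of mixture with weights $w(s)=(H-n_s)/(HL)$.
4. Let $\bar\pi_k$ be the average policy of the run.

**Algorithm 2: BALANCE**

The inputs are $L$ and a failure probability $p$. Set $\varepsilon=CL^{a-1}$, $\Lambda=\ln(64T/p)$ and $\eta=10^{-6}/\Lambda$.

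A *block* has $3L$ rounds. It consists of two runs of $\mathcal A_L$, followed by $L$ rounds of the mixture $q\bar\pi+(1-q)\bar\pi'$ of their average policies. Let $Y,Y'\in[0,1]^2$ be the realized averages of $(r_t,c_t)$ in the two runs. Epoch $0$ is one block with $q=1/2$. Epoch $j\ge1$ has $N=2^j$ blocks and proceeds as follows.

1. **Estimate.** Compute the empirical mean $\hat\mu$ and covariance $\hat\Sigma$ of the $N$ run averages from epoch $j-1$. Set $\alpha=1/(\eta N)$ and
$$\mathcal E=\{\hat\mu+(\hat\Sigma+\alpha I)u:\ \|u\|\le1/48\}.$$
2. **Choose a target.** Let $z=(z_r,z_c)$ maximize $z_r$ over $\mathcal E$ subject to $\gamma z_c-z_r\le\varepsilon$. Use $z=\hat\mu$ if there is no such point.
3. **Track it.** Set $Q_0=0$. In block $i$, after the two runs, set
$$q_i=\mathrm{clip}_{[0,1]}\Big(\tfrac12-\tfrac\eta2\langle Q_{i-1},Y_i-Y_i'\rangle\Big),\qquad Q_i=Q_{i-1}+(1+q_i)Y_i+(2-q_i)Y_i'-3z.\tag{2}$$

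The two designs rest on different ideas.

- **Staggered Starts.** A terminal guarantee controls only the average over the $L$ steps of a run. STAGGER makes the index of the step being played uniformly distributed in almost every round. Paths that finish early replay the steps that unfinished paths underrepresent. Their probability grows geometrically, so $O(L\log L)$ rounds suffice. The equalizing phase restores uniformity on each path, which protects the hard budget.
- **Variance as a Means of Control.** Suppose the runs have variance $\lambda$ in some direction. Their mean in that direction is uncertain by about $\sqrt{\lambda/N}\le\lambda+1/N$. Tilting the replay can move the mean by order $\lambda$, so only the $1/N$ part of the uncertainty is lost. The feedback in (2) is a fractional form of the self-balancing walk of Alweiss et al. (2021).

## 4 MAIN RESULTS AND PROOF SKETCH

Throughout, $T\ge2$.

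**Theorem 1** *Under Assumption 1, whether or not returns are observed, STAGGER is admissible and*
$$\max_{t\le T}\max\{\mathbb E[\mathrm{Reg}_t],\mathbb E[V_t]\}=O\big(CT^a\log^{1-a}T\big).$$
*If $\rho=1$, each single round $t$ has expected regret and expected violation $O\big(C(\log(2t)/t)^{1-a}\big)$.*

**Theorem 2** *Under Assumption 1 with observed returns, BALANCE with $L=\lceil T^{1/(2-a)}\rceil$ is admissible. With probability at least $1-p$,*
$$\max_{t\le T}\max\{\mathrm{Reg}_t,V_t\}=O\Big(\big(C+\log T\log(T/p)\big)\,T^{1/(2-a)}\Big).$$

Taking $p=1/T$ bounds $M_4$. The next theorem shows that neither rate can be improved in general.

**Theorem 3** *For every $a\in[1/2,1)$ there are two classes with $\gamma=\rho=1$, noiseless observed returns, and a known bid with ROI margin $1/8$, that have the following properties.*

*(i) In the first class, $M_3(T)=O(T^a)$, while $M_2(T)=\Theta(T^a\log^{1-a}T)$ and $M_4(T)=\Omega(T^{1/(2-a)})$. Moreover, suppose an algorithm has expected regret at most $M\in[T^a,T/256]$ on the class. Then on some instance*
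$$\mathcal V_4\ge\frac1{24}\Big(\frac{T}{16M}\Big)^{1/(1-a)}-M.\tag{3}$$

*(ii) In the second class, $M_2(T)=O(T^a)$, while $M_3(T)=\Omega(T^{1/(2-a)})$.*

**Theorem 4** *The exponent vectors of classes with observed returns are exactly the points of $[1/2,1]^4$ satisfying*
$$a_1=a_2\le a_3\le a_4\le\frac1{2-a_1}.$$

**Remark 1** *By (3), regret $\tilde O(T^a)$ forces an expected peak deficit of $\tilde\Omega(T)$ in the first class, although $\mathcal V_2=\tilde O(T^a)$ is achievable at that regret. An anytime bound in expectation can therefore give almost no protection against realized deficits.*

We now derive Theorems 1 and 2 from three lemmas, which are proved in Appendix C. Theorems 3 and 4 are proved in Section 5.

### 4.1 Proof of Theorem 1

Let $\mu_k=\mathbb E[y(\bar\pi_k)]$.

**Lemma 2** *The weights in stage $k$ define valid mixtures, and the following hold.*

*(a) In each round, $\mathbb E[(r_t,c_t)]$ is within $2^{-k}$ in each coordinate of a convex combination of $\mu_k$ and $\mu_{k-1}$.*

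*(b) On every path, the policies used in the stage sum to $HL\,\bar\pi_k+(S+L)\,\bar\pi_{k-1}$.*

**Before Stopping.** By Assumption 1, the vector $\mu_k$ has regret and violation at most $C2^{-k(1-a)}$. By Lemma 2(a), each round of stage $k$ has expected regret and violation $O(C2^{-k(1-a)})$. The same holds with $k=k^*$ after the last stage $k^*$.

Stage $k$ has length $(8k+13)2^k$. In both cases the global round $t$ therefore satisfies $2^k\le t=O((k+1)2^k)$, so $2^{-k}=O(\log(2t)/t)$. This gives the per-round bound, and summation gives the cumulative bound. If no stage fits, then $T<26$ and the claim is trivial. If $\rho=1$, stopping never occurs.

**Effect of Stopping.** A run spends at most $\rho L$. Its spend differs from $Lc(\bar\pi_k)$ by a martingale of variance at most $L$. Hence $\mathbb E[(c(\bar\pi_k)-\rho)^+]\le2^{-k/2}$. Lemma 2(b) and Doob's inequality give
$$\mathbb E[W]\le\sum_{k\le k^*}O\big((k+1)2^{k/2}\big)+T2^{-k^*/2}+O(\sqrt T)=O\big(\sqrt{T\log T}\big).$$
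Each altered round changes regret and violation by at most $1+\gamma$. Since $a\ge1/2$, Lemma 1 completes the proof. ∎

### 4.2 Proof of Theorem 2

The run averages are i.i.d. Let $\mu$ and $\Sigma$ be their mean and covariance. Assumption 1 gives
$$\mu_r\ge\nu^*-\varepsilon,\qquad\gamma\mu_c-\mu_r\le\varepsilon.\tag{4}$$

**Lemma 3** *In each epoch $j\ge1$, with probability at least $1-12e^{-\Lambda}$,*
$$\mu\in\mathcal E\subseteq\{\mu+(\Sigma+\alpha I)w:\ \|w\|\le1/24\}.$$

**Lemma 4** *Condition on the past at the start of an epoch, and suppose $z=\mu+(\Sigma+\alpha I)w$ with $\|w\|\le1/24$. For any $N'\le N$, with probability at least $1-4N'e^{-\Lambda}$, we have $\|Q_i\|\le1/\eta$ for all $i\le N'$.*

**Replay Error.** By the Hoeffding–Azuma inequality, each of the three parts of a block has realized average within $\sqrt{\Lambda/(2L)}$ of the mean outcome of its average policy. This holds in both coordinates except with probability $12e^{-\Lambda}$ per block. The replay average is then within $\sqrt{2\Lambda/L}$ of $qY+(1-q)Y'$. At most $T$ blocks and epochs begin, so these events and those of Lemmas 3 and 4 all hold with probability at least $1-28Te^{-\Lambda}\ge1-p$.

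**Regret and Violation.** By (4) and Lemma 3, $\mu$ is a candidate target. Hence $z_r\ge\nu^*-\varepsilon$ and $\gamma z_c-z_r\le\varepsilon$. Up to replay error, the first $i$ blocks of an epoch have total outcome $L(3iz+Q_i)$. Sum over $O(\log T)$ epochs, and charge $O(L)$ for epoch $0$ and for an incomplete block. For all $t\le T$,
$$\max\{\mathrm{Reg}_t,V_t\}\le\varepsilon T+O\big(T\sqrt{\Lambda/L}+L\Lambda\log T\big).$$
Every run has $Y_c\le\rho$, so $W\le3L+T\sqrt{2\Lambda/L}$. By Lemma 1, stopping preserves the order of the bound. Finally, $T/\sqrt L\le TL^{a-1}\le T^{1/(2-a)}$. ∎

## 5 INSTANTIATIONS: SETTINGS, RESULTS, AND COMPARISONS

### 5.1 Searching for Cheap Inventory

Here a bid selects a source of inventory. Fix $a\in[1/2,1)$ and $\gamma=\rho=1$. Let $n=1/(1-a)$ and $m\in[n,n+1]$. For $\delta\in\{2^{-4},2^{-5},\dots\}$, put $L=\lceil\delta^{-n}\rceil$. Rewards and costs are deterministic.

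| Bid | Number | $(r,c)$ | Charge |
|---|---|---|---|
| Null | 1 | $(0,0)$ | $1/2$ |
| Safe | 1 | $(1/4,\,1/8)$ | $1/8$ |
| Neutral | 1 | $(1/2-\delta,\,1/2-\delta)$ | $\delta$ |
| Loan pool | $L$ | $(1/2,\,1)$ | $1/2$ |
| Lottery pool | $L/\delta$ | $(1/2,\,1/2+\delta)$ | $\delta$ |
| Toll pool | $\lceil\delta^{1-m}\rceil$ | $(0,0)$ | $1/2$ |

In each pool, one unknown bid is replaced by a *bargain* with $(r,c)=(1/2,0)$. Thus $\nu^*=1/2$, and no round has negative regret. The *charge* of a bid is its regret plus its violation.

For a nonempty set $J$ of pools, the class $\mathcal C(J,m)$ has the first three bids and the pools in $J$. It ranges over all $\delta$ and all bargain locations. Unlisted bids act as the null bid, and a constant context reveals $(J,m,\delta)$. If $J$ has no toll pool, we set $m=n+1$.

**Lemma 5** *In $\mathcal C(J,m)$:*

- *a loan pool implies $M_3=O(T^a)$;*
- *a lottery pool implies $M_2=O(T^a)$;*
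- *a toll pool implies $M_4=O(T^{1-1/m})$.*

**Lemma 6** *In $\mathcal C(J,m)$ we have $M_4=\Omega(T^{1-1/m})$. The same lower bound holds for $M_3$ if $J$ has no loan pool, and for $M_1$ if $J=\{\mathrm{toll}\}$.*

**Lemma 7** *If $J=\{\mathrm{loan}\}$, then $M_2=\Omega(T^a\log^{1-a}T)$, and (3) holds.*

**Proof of Theorem 3.** Take $J=\{\mathrm{loan}\}$ for (i) and $J=\{\mathrm{lottery}\}$ for (ii). Since $1-1/(n+1)=1/(2-a)$, the claims follow from Lemmas 5–7 and Theorem 1. ∎

**Proof of Theorem 4.** Necessity follows from Theorems 1 and 2 and the ordering of the $M_i$.

For sufficiency with $a_1<1$, set $a=a_1$ and $m_i=1/(1-a_i)\in[n,n+1]$. Lemmas 5 and 6 give three classes:

- $\mathcal C(\{\mathrm{toll}\},n)$ has exponents $(a_1,a_1,a_1,a_1)$.
- $\mathcal C(\{\mathrm{lottery},\mathrm{toll}\},m_3)$ has exponents at most $(a_1,a_1,a_3,a_3)$, with equality in the third.
- $\mathcal C(\{\mathrm{loan},\mathrm{lottery},\mathrm{toll}\},m_4)$ has exponents at most $(a_1,a_1,a_1,a_4)$, with equality in the fourth.

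The context identifies the subclass, so the union has the coordinatewise maximum of these vectors. For $a_1=1$, hide one bargain among arbitrarily many null bids, which forces linear regret. ∎

### 5.2 Bidding with Unobserved Returns

A bidder may see its payments but only a proxy for its returns. In this setting, plain restarts are optimal in the worst case.

**Theorem 5** *Under Assumption 1, whether or not returns are observed, $M_4(T)=O(CT^{(2-a)/(3-2a)})$. For every $a\in[1/2,1)$ there is a class with unobserved returns, three bids, and a known strictly safe bid, for which*
$$M_2(T)=O(T^a)\qquad\text{and}\qquad M_3(T)=\Omega\big(T^{(2-a)/(3-2a)}\big).$$

The proof is in Appendix C.6. Together with Theorem 2, it shows that observing returns lowers the worst-case price of sample-path safety by a polynomial factor.

### 5.3 Upgrading Existing Algorithms

Take any admissible algorithm with $\tilde O(\sqrt T)$ expected regret and expected terminal violation. Guo et al. (2025) give a guarantee of this type for contextual bandits with one long-term constraint and a known context distribution, which corresponds to $\rho=1$. Theorem 1 makes such a guarantee anytime at the same $\tilde O(\sqrt T)$ rate, with no new analysis of the algorithm. With observed returns, Theorem 2 gives $\tilde O(T^{2/3})$ along the realized path.

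**Remark 2** *The proofs of Theorems 1 and 2 never use the optimality of $\nu^*$. They apply to any benchmark value in $[0,1]$ for which Assumption 1 holds, including the fixed-bid benchmark of Guo et al. (2026).*

## 6 CONCLUSION

In i.i.d. bidding with base rate $T^a$, $1/2\le a<1$, terminal and anytime safety in expectation are equivalent up to a factor $\log^{1-a}T$. Safety on the realized path can be polynomially harder. Its worst-case exponent is $1/(2-a)$ with observed returns and $(2-a)/(3-2a)$ without them. We have not determined the logarithms in Theorem 2, treated base rates below $\sqrt T$, or characterized the classes on which sample-path safety is free.

## A RELATED WORKS

Constrained contextual bandits without Slater's condition are studied by Guo & Liu (2024), Guo et al. (2025), and Sarkar & Sinha (2026). Liu et al. (2021) control cumulative constraints at all times in linear bandits under Slater's condition. In online convex optimization, Zhang et al. (2026) identify the passage from expected to high-probability violation as a bottleneck, and Yu et al. (2026) prove both kinds of bound by a direct analysis. These results concern specific algorithms and model families. We are not aware of earlier tight conversions between the four notions for arbitrary classes.

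Several of our ingredients are known. Expected constraints allow one sample path to subsidize another, a point familiar from constrained Markov decision processes (Ross & Varadarajan, 1989; Haviv, 1996). Replaying an average policy is online-to-batch conversion (Cesa-Bianchi et al., 2004), and restarts, optimistic target selection and needle-in-a-haystack instances are standard. Reducing discrepancy by choosing among samples appears in Dwivedi et al. (2019), Alweiss et al. (2021), and Dwivedi & Mackey (2021). Our additions are the schedule (1), the construction of a trackable target when the mean is unknown, and the matching lower bounds.

## B COMPARISON TABLE

The table starts from $O(\sqrt T)$ expected regret and expected terminal violation. The restart bounds are derived in Appendix C.6.

| Desired guarantee | Independent restarts | This work | Worst-case lower bound |
|---|---|---|---|
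| Anytime, in expectation | $O(T^{2/3})$ | $O(\sqrt{T\log T})$ | $\Omega(\sqrt{T\log T})$ |
| Sample path, observed returns | $O(T^{3/4})$ | $\tilde O(T^{2/3})$ | $\Omega(T^{2/3})$ |
| Sample path, unobserved returns | $O(T^{3/4})$ | restarts are optimal | $\Omega(T^{3/4})$ |

Table 1: The price of stronger safety notions for $a=1/2$.

## C DETAILED PROOFS

We use the Bernstein–Freedman inequality (Freedman, 1975) in the following form. Suppose martingale differences are bounded in absolute value by $b$, and their conditional variances sum to at most $v$. Then their sum has absolute value at most $\sqrt{2v\Lambda}+\frac23b\Lambda$ with probability at least $1-2e^{-\Lambda}$.

### C.1 Proof of Lemma 1

Admissibility follows from $c_t\le1$. Suppose the switch occurs after round $\tau<T$, and put $t=\max\{\tau,\lceil T/2\rceil\}$. For the unstopped process,
$$\rho T-1<\sum_{s\le t}c_s\le\rho t+W.$$
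Hence $T-t<(W+1)/\rho$. The claim follows from $T-\tau\le2(T-t)+1$. ∎

### C.2 Proof of Lemma 2

For $t\le S$ we have $F(t)=(\kappa^t-1)/(\kappa^S-1)$. We record three estimates. First, $\kappa^{2L}\ge2$ gives
$$F(2L)\le\kappa^{2L-S}\le2^{-k}=1/L.\tag{5}$$
Second, for $2L\le t\le S$,
$$\frac{F(t)}{f(t)}\ge\sum_{i=0}^{2L-1}\kappa^{-i}\ge\sum_{i=0}^{2L-1}\Big(1-\frac i{2L}\Big)\ge L.$$
Since $f$ increases on its support, $f(t-s+1)\le F(t)/L$ for all $t\ge2L$ and $1\le s\le L$. Third, for $2L\le t\le S$,
$$\frac{F(t)}{F(t-L)}=\kappa^L+\frac{\kappa^L-1}{\kappa^{t-L}-1}\le e^{1/2}+1<3.$$
This bound persists for $t>S$, because the numerator stays equal to $1$.

The weights in the second case of (1) therefore lie in $[0,3/L]$. They sum to one, since $\sum_sf(t-s+1)=F(t)-F(t-L)$. It follows that $n_s\le1+3(S+L)/L=H$, so the equalizing weights lie in $[0,1/L]$. Each $\pi_s$ receives total weight exactly $H$ in the stage, which proves (b).

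For (a), note that $D$ is independent of $\bar\pi_{k-1}$. Given $D$, the sequence $(\pi_s)$ has the law of an ordinary run, because rounds are i.i.d. The weights depend only on $D$. Let $\bar w(s)$ be the expected weight in the round under consideration, and let $y_s=\mathbb E[y(\pi_s)]$. Then
$$\mathbb E[(r_t,c_t)]=\mu_{k-1}+\sum_s\bar w(s)(y_s-\mu_{k-1}),\qquad \mu_k=\frac1L\sum_sy_s.$$
It suffices to find $\beta\in[0,1]$ with $\sum_s|\bar w(s)-\beta/L|\le1/L$.

- In learning rounds $t<2L$, take $\beta=0$ and use (5).
- In learning rounds $t\ge2L$, equation (1) gives $\bar w(s)=f(t-s+1)+F(t)/L-f(t-s+1)$. Take $\beta=F(t)$.
- In equalizing rounds, write $\mathbb E[n_s]=\bar n+e_s$, where $\bar n=\sum_{t=2L}^{S+L}F(t)/L\le H$ and $0\le e_s\le F(2L)\le1/L$. Take $\beta=1-\bar n/H$. ∎

### C.3 Proofs of Lemmas 3 and 4

Let $e_1,e_2$ be orthonormal eigenvectors of $\Sigma$, with eigenvalues $\lambda_1,\lambda_2\le1/2$.

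**Lemma 3.** The variable $X_i=\langle e_i,Y-\mu\rangle$ has variance $\lambda_i$ and satisfies $|X_i|\le\sqrt2$. The product $X_iX_j$ has variance at most $2\lambda_i$ and deviates from its mean by at most $4$. Apply Bernstein's inequality to the two coordinates and the four products. Recall that $\hat\Sigma$ is the empirical second moment about $\mu$ minus $(\hat\mu-\mu)(\hat\mu-\mu)^\top$. With probability at least $1-12e^{-\Lambda}$, for all $i,j$,
$$\max\big\{|e_i^\top(\hat\mu-\mu)|,\ |e_i^\top(\hat\Sigma-\Sigma)e_j|\big\}\le5\Big(\sqrt{\frac{\lambda_i\Lambda}N}+\frac\Lambda N\Big)\le\frac{\lambda_i+\alpha}{200}.$$
The last step uses $\alpha=10^6\Lambda/N$ and the AM–GM inequality.

Put $A=\Sigma+\alpha I$, $d=A^{-1}(\hat\mu-\mu)$ and $E=A^{-1}(\hat\Sigma-\Sigma)$. Then $\|d\|\le1/96$ and $\|E\|\le1/2$. The points of $\mathcal E$ are
$$\mu+A\big(d+(I+E)u\big),\qquad\|u\|\le1/48.$$
The choice $u=-(I+E)^{-1}d$ is allowed and gives $\mu$. Every allowed $u$ satisfies $\|d+(I+E)u\|\le1/96+3/96=1/24$. ∎

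**Lemma 4.** Let $Z_i=(1+q_i)Y_i+(2-q_i)Y_i'\in[0,3]^2$. Let $\xi_i$ be $Z_i$ minus its conditional mean at the start of block $i$. Fix an eigenpair $(e,\lambda)$.

We have $|\langle e,\xi_i\rangle|\le3\sqrt2$. Since $(1+q)^2+(2-q)^2\le5$ on $[0,1]$, Cauchy–Schwarz bounds the conditional second moment of $\langle e,Z_i-3\mu\rangle$ by $10\lambda$. For fixed $i$, the sum
$$B_i=\sum_{l\le i}(1-\eta\lambda)^{i-l}\langle e,\xi_l\rangle$$
therefore has total conditional variance at most $10/\eta$. With the stated probability, for both eigenvectors and all $i\le N'$,
$$\eta|B_i|\le\sqrt{20\eta\Lambda}+3\eta\Lambda\le1/4.$$

On this event we prove by induction that $\eta\|Q_i\|\le1/\sqrt2$. If this holds for $Q_{i-1}$, then block $i$ involves no clipping. With $\Delta_i=Y_i-Y_i'$,
$$Z_i=\tfrac32(Y_i+Y_i')-\tfrac\eta2\Delta_i\Delta_i^\top Q_{i-1}.$$
Since $\mathbb E[\Delta_i\Delta_i^\top]=2\Sigma$, we obtain
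$$Q_i=(I-\eta\Sigma)Q_{i-1}-3(\Sigma+\alpha I)w+\xi_i.$$
Unroll this recursion along $e$, using $\sum_{l<i}(1-\eta\lambda)^l(\lambda+\alpha)\le1/\eta+\alpha N=2/\eta$. This gives
$$\eta|\langle e,Q_i\rangle|\le6\|w\|+\eta|B_i|\le1/2.$$
The two coordinates together complete the induction. ∎

### C.4 Proofs of Lemmas 5 and 6

**Lemma 5.** We use
$$\delta\min\{T,2L\}\le\delta(2L)^{1/n}T^a\le2T^a.\tag{6}$$

*Loan.* If $T<2L$, play the neutral bid. Its violation is zero and its regret is bounded by (6). Otherwise search the loan pool and keep the bargain. The regret is zero, and $V_T\le0$ because the bargain is played in at least half of the rounds.

*Lottery.* Search the pool in random order and keep the bargain. The regret is zero. Round $t$ has expected violation at most $\delta-\frac12\min\{1,\delta t/L\}$, which is nonpositive for $t\ge2L$. Apply (6).

*Toll.* Either play the neutral bid throughout, or search the toll pool and keep the bargain. No round has positive violation. The better option has regret at most $\min\{\delta T,\lceil\delta^{1-m}\rceil\}\le2T^{1-1/m}$. ∎

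**Lemma 6.** Place the bargains uniformly and independently. Until it plays a bargain, the algorithm sees predetermined feedback. Given its random seed, it therefore follows a fixed sequence of bids, which we call its *plan*. The plan is independent of the bargain locations.

Let $K_j$ be the size of pool $j$, and let $N_j(t)$ count its appearances in the first $t$ entries of the plan. Define the *load* as $\sum_jN_j(t)/K_j$. It bounds the conditional probability of finding a bargain by time $t$. Let $\Pi$ be the minimum, over the pools present, of size times charge. Then $\Pi=\Theta(\delta^{1-m})$.

*The bound on $M_4$.* Let $\sigma$ be the first time the load reaches $1/4$, or $T$ if it never does. Every pool has at least $16$ bids, so the load at $\sigma$ is at most $5/16$. With probability at least $1/2$, no bargain is found by $\sigma$. On that event the total charge up to $\sigma$ is at least $\Pi/4$ in the first case and $\delta T$ in the second. Since regret is nondecreasing,
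$$\mathbb E\Big[\mathrm{Reg}_T+\max_tV_t^+\Big]\ge\tfrac12\min\{\delta T,\Pi/4\}.$$

*The bound on $M_1$.* If $J=\{\mathrm{toll}\}$, every bid other than the bargain has regret at least $\delta$, and ordinary toll bids have regret $1/2$. The same argument then bounds $\mathbb E[\mathrm{Reg}_T]$ alone.

*The bound on $M_3$.* Suppose there is no loan pool and $T\le L/(4\delta)$. The lottery load is always at most $1/4$. Define $\sigma$ using only the toll load. With probability at least $1/4$, no bargain is found by $\sigma$. On that event, either $\mathrm{Reg}_T\ge\Pi/4$, or $\sigma=T$ and $\mathrm{Reg}_T+V_T\ge\delta T$. Hence
$$\mathbb E[\mathrm{Reg}_T+V_T^+]\ge\tfrac14\min\{\delta T,\Pi/4\}.$$

In all cases, choose the largest allowed $\delta$ with $T\le\delta^{-m}/4$. Then $T\le L/(4\delta)$, and both $\delta T$ and $\Pi$ are $\Theta(T^{1-1/m})$. ∎

### C.5 Proof of Lemma 7

We again place the bargain uniformly and use the plan from Appendix C.4.

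**The Logarithmic Factor.** Suppose $\mathbb E[\mathrm{Reg}_T]\le M$ and $\mathbb E[V_t]\le M$ for all $t$ and all instances. Let $u_t$ be the probability that the bargain has been found by time $t$. Let $N_t$ count the ordinary loan bids actually played by then.

Suppose the first $t$ entries of the plan contain $d$ distinct loan bids. The bargain is then found with conditional probability $d/L$. The conditional mean of $N_t$ is at least $\sum_{i\le d}(1-i/L)\ge d/4$. Hence $u_t\le4\mathbb E[N_t]/L$.

The safe bid is played at most $4M$ times in expectation. Therefore
$$M\ge\mathbb E[V_t]\ge\tfrac12\mathbb E[N_t]-\tfrac12\sum_{s\le t}u_s-\tfrac M2,$$
which gives $\mathbb E[N_t]\le3M+\sum_{s\le t}u_s$. Put $G_t=3M+1+\sum_{s\le t}u_s$. Then $u_t\le4G_{t-1}/L$, so
$$G_T\le(3M+1)e^{4T/L}.$$
The expected number of rounds in the loan pool, including the bargain, is at most $2G_T$. Every other round has regret at least $\delta$.

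Choose the largest allowed $\delta$ with $T\le(L/8)\ln(1/\delta)$. Then $e^{4T/L}\le\delta^{-1/2}$, and
$$M\ge\delta T-2\sqrt\delta\,(3M+1)\ge\delta T-\tfrac12(3M+1).$$
Thus $M\ge(2\delta T-1)/5$. This choice has $\delta=\Theta((\log T/T)^{1-a})$, which proves the claim.

**Inequality (3).** Choose the smallest dyadic $\delta$ with $\delta T\ge8M$. The range of $M$ ensures that $\delta\le1/16$ and $(T/(16M))^n\le L\le T$.

Call a plan *short* if it has fewer than $\lfloor L/2\rfloor$ loan entries. A short plan misses the bargain with probability at least $1/2$, and then has regret at least $\delta T/2$. Short plans therefore have probability at most $4M/(\delta T)\le1/2$.

Any other plan misses the bargain in its first $\lfloor L/2\rfloor$ loan entries with probability at least $1/2$. Its charge at that point is at least $L/6$. Hence $\mathbb E[\mathrm{Reg}_T+\max_tV_t^+]\ge L/24$, which gives (3). ∎

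### C.6 Proof of Theorem 5

**Upper Bound.** Execute $\lfloor T/L\rfloor$ independent runs and then play the null bid. This is admissible. The expected regret and every $\mathbb E[V_t]$ are at most $CTL^{a-1}+O(L)$. Doob's inequality for the centered run totals gives
$$\mathcal V_4\le CTL^{a-1}+O(\sqrt{TL}).$$
Take $L=\lceil T^{1/(3-2a)}\rceil$.

**The Class.** Let $\gamma=\rho=1$, and take $n,\delta,L$ as in Section 5.1. The context reveals $\delta$. There is an unknown $h\in\{-\delta,\delta\}$. Besides the null bid, there are two bids:
$$\text{low: }(r,c)=(3/8+h,\ 1/4),\qquad\text{high: }(r,c)=(5/8+h,\ 3/4).$$
Returns are hidden, and every round reveals an independent $o_t\sim\mathcal N(16h/\sqrt L,1)$. The low bid has ROI margin at least $1/16$.

Both bids satisfy $2r-c=1/2+2h$, and every feasible policy has $r\le2r-c$. Playing high with probability $1/2+x$ and low otherwise has violation $x/4-h$. Hence $\nu^*=1/2+2h$, attained at $x=4h$. If $N_0$ counts null bids, then on every path
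$$\mathrm{Reg}_T+V_T=\nu^*N_0.\tag{7}$$

**Safety in Expectation.** Use $x=0$ for $L$ rounds, and let $\psi$ be the sign of the sum of their signals. Then $\mathbb E[\psi]=\theta h/\delta$, where $\theta=2\Phi(16\delta)-1\ge8\delta$ and $\Phi$ is the standard normal distribution function. Afterwards use $x=4\delta\psi/\theta\in[-1/2,1/2]$, whose mean is $4h$. All later rounds have zero expected regret and violation. By (6), $M_2\le\delta\min\{T,L\}\le2T^a$.

**Lower Bound.** Suppose $\mathbb E[\mathrm{Reg}_T]\le M$ and $\mathbb E[V_T^+]\le M$ for both signs of $h$. By (7) and $\nu^*\ge3/8$, we have $\mathbb E[N_0]\le16M/3$ and $\mathbb E[V_T]\ge-M$. Thus $\mathbb E|V_T|\le3M$.

Let $X$ be the number of high bids minus the number of low bids, divided by $8$. This statistic is observable, and $V_T=X-h(T-N_0)$. Therefore $\mathbb E_h|X-hT|\le4M$.

Choose the largest allowed $\delta$ with $T\le L/(1024\delta^2)$. The two observation laws have KL divergence $512\delta^2T/L\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $|X-\delta T|+|X+\delta T|\ge2\delta T$,
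$$8M\ge\mathbb E_\delta|X-\delta T|+\mathbb E_{-\delta}|X+\delta T|\ge\delta T.$$
Finally, $\delta=\Theta(T^{-1/(n+2)})$ and $1-1/(n+2)=(2-a)/(3-2a)$. ∎
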